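# A Short Stability Proof for the Modified Implicit Discretization of the Super-Twisting Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the stability theorem of Andritsch, Watermann, Koch, Reichhartinger, Reger and Horn on their discrete-time super-twisting controller. Both assertions of the theorem follow from one inequality, which is obtained by expanding a square. Under the theorem's conditions on the gains, the disturbance and the initial state, the invariant set is reached after at most one step. One of the three lower bounds on the integral gain is not needed for this. Without a disturbance, summing the same inequality gives global finite-time stability for all positive gains.

## I. Introduction

The Super-Twisting Controller (STC) [1] is a sliding-mode controller for plants with Lipschitz-continuous perturbations. Andritsch *et al.* [2] introduced a modified implicit discretization of it. Their main result [2, Theorem 2], restated as Theorem 2 below, makes two assertions:

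- If the integral gain is large enough relative to the disturbance and the initial state, then the state enters a set $\mathcal M$ around the origin in finite time and stays in it.
- If there is no disturbance, then the origin is globally finite-time stable for all positive gains.

The existing analyses establish a strict decrease of a Lyapunov function, either region by region or by transfer from the continuous-time system. The proof given here rests on the one-line estimate (6) instead. It needs

- no case distinction on the signs of the states,
- no Lyapunov difference over two steps, and
- no continuous-time analysis and no result from the literature.

Section II recalls the closed-loop system and the earlier proofs. Section III and Appendix A contain the entire new proof. Section IV compares the arguments and adds a bound on the convergence time, on which the proof does not depend.

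### Mathematical Notations

Write $\operatorname{sat}(x)=\max(-1,\min(1,x))$. The value of $\operatorname{sign}(0)$ is immaterial, because it is always multiplied by zero below. The time index is $k=0,1,2,\dots$, and $x_k=(x_{1,k},x_{2,k})$. The origin is called *globally finite-time stable* if it is Lyapunov stable and every trajectory equals zero from some index on.

## II. Related Work

Let $h>0$ be the discretization time, $\alpha,\beta>0$ the gains and $\Delta_k$ the disturbance. The closed-loop system [2, Eq. (12)] is

$$
\begin{aligned}
x_{1,k+1}&=x_{1,k}-2h^2\beta\operatorname{sat}\Big(\frac{x_{1,k}}{h^2\beta}\Big)-h\alpha\operatorname{sign}(x_{1,k})\,r_k+hx_{2,k},\\
x_{2,k+1}&=x_{2,k}-h\beta\operatorname{sat}\Big(\frac{x_{1,k}}{h^2\beta}\Big)+h\Delta_k,
\end{aligned}
\tag{1}
$$

with the abbreviations

$$
r_k=-\frac{h\alpha}{2}+\sqrt{\frac{h^2\alpha^2}{4}+m_k},\qquad m_k=\max(0,|x_{1,k}|-h^2\beta).
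\tag{2}
$$

The theorem refers to

$$
\begin{aligned}
\mathcal M&=\{(x_1,x_2)\in\mathbb R^2:\ |x_1|\le h^2\beta,\ |hx_2-x_1|\le h^2\beta\},\\
V_k&=2\beta|x_{1,k}-hx_{2,k}|+x_{2,k}^2 .
\end{aligned}
\tag{3}
$$

### A. Direct Lyapunov Analysis

The original proof [2, Appendix B] splits the complement of $\mathcal M$ into four regions. It estimates $V_{k+1}-V_k$ in three of them and, for nonzero disturbances, $V_{k+2}-V_k$ in the fourth. A continuity argument then supplies a uniform decrement.

The set $\mathcal M$, the function $V_k$ and the observation that (1) is a dead-beat system near the origin are all taken from [2]. The inspiration for $V_k$ is attributed there to Koch *et al.*

### B. Transfer from Continuous Time

Brogliato *et al.* [3] treat the undisturbed backward Euler discretization of the super-twisting algorithm. They construct a continuous-time Lyapunov function with convex level sets, and prove asymptotic stability and convergence in finitely many steps. For $\Delta_k\equiv0$, system (1) is this discretization in the coordinates $(x_1-hx_2,\,x_2)$.

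Seeber and Andritsch [4] rederive the controller of [2] and show that the disturbed closed loop is also a backward Euler scheme. With a quasiconvex Lyapunov function and Clarke's generalized gradient, they prove global finite-time convergence if $\beta>L$ and $\alpha>\sqrt{\beta+L}$, where $L$ bounds the disturbance [4, Theorem 3.4]. Their result admits every initial state, whereas Theorem 2 admits every $\alpha>0$, so neither contains the other. The quantity $p_k$ below is their modified sliding variable $z_{k+1}$, up to scaling.

### C. Dissipation of Implicit Steps

It is a standard fact that the subgradient inequality for a convex function leaves a dissipative remainder along a backward Euler step. See [5, Lemma 1] for a recent statement in the context of super-twisting observers. The term $-s_k^2$ in (6) is a remainder of this kind. The contribution here is to show that this term suffices for both assertions of the theorem.

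## III. Proposed Stability Proof

Introduce the scaled variables

$$
\xi_k=\frac{x_{1,k}}{h^2\beta},\qquad \eta_k=\frac{x_{2,k}}{h\beta},\qquad d_k=\frac{\Delta_k}{\beta},\qquad s_k=\operatorname{sat}(\xi_k).
$$

Then $x_k\in\mathcal M$ means $|\xi_k|\le1$ and $|\xi_k-\eta_k|\le1$, and

$$
W_k:=\frac{V_k}{h^2\beta^2}=2|\xi_k-\eta_k|+\eta_k^2 .
$$

By (2), $m_k-h\alpha r_k=r_k^2$ and $x_{1,k}-h^2\beta s_k=\operatorname{sign}(x_{1,k})\,m_k$. Hence (1) reads

$$
\xi_{k+1}=q_k+p_k,\qquad \eta_{k+1}=q_k+d_k,
\tag{4}
$$

where $q_k:=\eta_k-s_k$ and $p_k:=\operatorname{sign}(x_{1,k})\,r_k^2/(h^2\beta)$. Since $r_k\ge0$, one has $r_k^2\le m_k$, that is,

$$
|p_k|\le\max(0,|\xi_k|-1)=s_k(\xi_k-s_k).
\tag{5}
$$

Together with $|s_k|\le1$, this gives the key inequality

$$
\begin{aligned}
2|p_k|+q_k^2&\le 2s_k(\xi_k-s_k)+(\eta_k-s_k)^2\\
&=2s_k(\xi_k-\eta_k)+\eta_k^2-s_k^2\ \le\ W_k-s_k^2 .
\end{aligned}
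\tag{6}
$$

**Proposition 1.** *Consider system (1) with $h,\alpha,\beta>0$ and $|\Delta_k|\le\beta/2$. If $x_k\in\mathcal M$ or $W_k\le2$, then $x_{k+1}\in\mathcal M$.*

*Proof.* If $x_k\in\mathcal M$, then $p_k=0$ and $|q_k|=|\eta_k-\xi_k|\le1$, so

$$
2|p_k|+q_k^2\le1 .
\tag{7}
$$

If $x_k\notin\mathcal M$ and $W_k\le2$, then $|\xi_k-\eta_k|\le1$, which forces $|\xi_k|>1$. Thus $s_k^2=1$, and (7) follows from (6). In either case, (4) and (7) yield

$$
\begin{aligned}
|\xi_{k+1}|&\le|p_k|+|q_k|\le|p_k|+\tfrac12(q_k^2+1)\le1,\\
|\xi_{k+1}-\eta_{k+1}|&\le|p_k|+|d_k|\le\tfrac12+\tfrac12=1 .\qquad\blacksquare
\end{aligned}
$$

**Theorem 2** (Andritsch *et al.* [2])**.** *Consider system (1) with $h>0$, $\alpha>0$ and $|\Delta_k|\le L$ for all $k$, where $L\ge0$.*

*(a) Suppose that $V>0$, that the initial state satisfies $V_0\le V$, and that*

$$
\beta>\max\left(4L,\ \frac57\frac{\sqrt V}{h},\ \sqrt{L^2+\frac{2L\sqrt V}{h^2}}\right).
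\tag{8}
$$

*Then the state reaches $\mathcal M$ in finite time and does not leave it again.*

*(b) If $L=0$, then the origin is globally finite-time stable for every $\beta>0$.*

Appendix A deduces (a) from Proposition 1, and (b) by summing (6).

## IV. Evaluation Against the Existing Proofs

### A. Disturbed Case

The first two bounds in (8) already place the initial state within one step of $\mathcal M$, and the third bound is not used. The evolution of $V_k$ under a disturbance, which takes up most of the proof in [2], therefore never has to be estimated.

This also avoids an omission in the arXiv version of [2]. By (4),

$$
x_{1,k+1}-hx_{2,k+1}=h^2\beta p_k-h^2\Delta_k,
$$

and the term $-h^2\Delta_k$ is missing from the expression for $V_{k+1}$ used there. The present proof confirms that the theorem holds as stated.

### B. Undisturbed Case

Inequality (6) holds on the whole plane and replaces all four regional estimates of [2]. The square-root term of the controller enters only through (5), so no condition on the size of $\alpha$ arises. In contrast to [3] and [4], no strict Lyapunov function for the continuous-time system is required.

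### C. Convergence Time

The computation in (6) also gives a step count, under conditions weaker than (8).

**Proposition 3.** *Consider system (1) with $h,\alpha,\beta>0$ and $|\Delta_k|\le L\le\beta$ for all $k$. If $2L\sqrt{V_0}<h\beta^2$, then $x_k\in\mathcal M$ for all*

$$
k\ge N:=\left\lfloor\frac{V_0}{h^2\beta^2-2hL\sqrt{V_0}}\right\rfloor .
$$

*If $L=0$, then moreover $x_k=0$ for all $k\ge N+2$.*

This supplement is proven in Appendix B. Its conditions hold in the setting of Theorem 2(a), where $2L\sqrt{V_0}<\frac7{10}h\beta^2$.

## V. Conclusion

The stability theorem of [2] has been proven at full strength from the single inequality (6). Under the conditions of the theorem, the disturbed system lies in $\mathcal M$ from the first step on. The undisturbed system is globally finite-time stable for all positive gains. The disturbed results given here restrict the initial state, as does [2]. For global convergence under a disturbance, with a lower bound on $\alpha$, see [4].

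## Appendix A: Proof of Theorem 2

(a) By (8), $|\Delta_k|<\beta/4$ and $W_0\le V/(h\beta)^2<49/25<2$. Proposition 1 and induction give $x_k\in\mathcal M$ for all $k\ge1$.

(b) Here $d_k=0$, so (4) and (6) give

$$
W_{k+1}=2|p_k|+q_k^2\le W_k-s_k^2 .
$$

Thus the continuous, positive definite and radially unbounded function $2|\xi-\eta|+\eta^2$ does not increase along trajectories, and the origin is Lyapunov stable.

Summation gives $\sum_k s_k^2\le W_0$. Hence $s_k\to0$, and there is a $K$ with $|\xi_k|\le1$ for all $k\ge K$. For these $k$ one has $s_k=\xi_k$ and $p_k=0$, so (4) becomes

$$
\xi_{k+1}=\eta_{k+1}=\eta_k-\xi_k .
\tag{9}
$$

Applying (9) twice gives $x_k=0$ for all $k\ge K+2$. $\blacksquare$

## Appendix B: Proof of Proposition 3

Put $\ell=L/\beta\le1$ and $\varepsilon=1-2\ell\sqrt{W_0}>0$, so that $N=\lfloor W_0/\varepsilon\rfloor$. For $x_k\in\mathcal M$, (4) gives $\xi_{k+1}=\eta_k-\xi_k$ and $\eta_{k+1}-\xi_{k+1}=d_k$. Hence $\mathcal M$ is forward invariant.

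Set $p_{-1}=\xi_0-\eta_0$, $q_{-1}=\eta_0$ and $d_{-1}=0$, so that (4) also holds for $k=-1$. For $k\ge0$ define

$$
E_k=2|p_{k-1}|+q_{k-1}^2,\qquad F_k=2|p_k|+(q_{k-1}-s_k)^2 .
$$

Then $E_0=W_0$. The expansion in (6), with $q_{k-1}$ in place of $\eta_k$, gives

$$
F_k\le2s_kp_{k-1}+q_{k-1}^2-s_k^2\le E_k-2(1-|s_k|)\,|p_{k-1}|-s_k^2 .
$$

Let $x_k\notin\mathcal M$. Then $|s_k|=1$ or $|p_{k-1}-d_{k-1}|>1$, and the latter implies $|p_{k-1}|>1-\ell$. In both cases

$$
E_k-F_k\ge2(1-|s_k|)(1-\ell)+s_k^2=1-\ell^2+(1-|s_k|-\ell)^2\ge1-\ell^2\ge0 .
$$

Since $q_k=(q_{k-1}-s_k)+d_{k-1}$, it follows that

$$
E_{k+1}\le F_k+2\ell\sqrt{F_k}+\ell^2\le E_k-1+2\ell\sqrt{E_k}.
$$

If $x_0,\dots,x_{n-1}\notin\mathcal M$, induction therefore gives $0\le E_n\le W_0-n\varepsilon$, so $n\le N$. Thus one of $x_0,\dots,x_N$ lies in $\mathcal M$, and so do all later states. For $L=0$, (9) then holds for all $k\ge N$, which proves the last claim. $\blacksquare$
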